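\documentclass[final,twocolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}
\newcommand{\T}{^{\mathrm T}}

\title{Short proofs of blind channel identifiability using $\ell_p$ quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kammoun characterized the channels that a blind subspace method with an $\ell_1$ criterion identifies when their order is overestimated. The same work bounds the probability of success for Gaussian channels with one superfluous tap. We give a short self-contained proof of both statements. The characterization is read off from one identity. The probability bound comes from one integration by parts, with no duality lemma, concentration inequality or threshold to optimize. It is also stronger: for $M$ antennas and order $L$, the probability lies between $\erf\sqrt{M/(\pi(L+1))}$ and $\erf\sqrt{M/(\pi L)}$. For $p<1$, a few lines give local identifiability without the condition previously imposed.
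\end{abstract}

\section{Introduction}
A blind subspace method determines a channel up to scale when its order is known. If the order is overestimated, the method returns a whole space of candidates \cite{alm}. Aissa-El-Bey and Abed-Meraim observed in simulations that a sparsity criterion makes blind methods robust to this error \cite{bey}.

Kammoun \cite{kammoun} explained this observation. The main result of that paper concerns the $\ell_1$ norm and has two parts: a necessary and sufficient condition for identifiability, and a lower bound on the probability of that condition. The condition is obtained from directional derivatives. For the probability, a duality lemma of Gribonval and Schnass \cite{gs} is used to split the problem into two events at a threshold. One event is controlled by a concentration inequality from \cite{gmrsv}, and the threshold is then optimized. A further theorem treats $p<1$ by Taylor expansion.

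We reprove all three statements, with the numbering of \cite{kammoun}. The new argument is in the probabilistic part, for which we know of no earlier proof besides that of \cite{kammoun}. We write the probability as a single expectation and deform it monotonically into a constant. The resulting closed form dominates the earlier bound, and it is exact up to replacing $L+1$ by $L$. The deformation is an interpolation in the tradition of Slepian \cite{slepian}. The integration by parts is the half-normal Stein identity (see \cite{dobler}), and we derive the one instance that we need.

The deterministic proofs are shorter than those of \cite{kammoun}, but we claim no new idea for them. The $\ell_1$ condition is a case of the classical null space condition for a fixed sign pattern. Our proof only condenses the two directions of the textbook argument \cite[Ch.~4]{fr}, \cite[Thm.~3.16]{lu} into one identity. The result for $p<1$ is an instance of the local optimality of basic solutions, for which see Ge, Jiang and Ye \cite{gjy}. None of our proofs invokes a cited result.

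Section \ref{sec:model} sets up the problem and Section \ref{sec:cond} states the identifiability conditions. Section \ref{sec:prob} bounds the probability, and Section \ref{sec:num} compares the bounds numerically.

\section{System Model and Subspace Criterion}
\label{sec:model}
One transmitter reaches $M$ antennas through a channel of order $L\ge1$, with taps ${\bf h}_0,\dots,{\bf h}_L\in\mathbb R^M$ and ${\bf h}_L\ne{\bf 0}$. We put ${\bf h}_l={\bf 0}$ for all other $l$. The receiver assumes the order $L'=L+\delta$, where $\delta\ge1$.

Without noise, and when the subchannels have no common zero, the candidates produced by the subspace method are the linear combinations of the first $\delta+1$ shifts of the channel \cite[Lemma~2]{alm}. This fact only motivates the optimization problem below. As in \cite{kammoun}, we give the unshifted channel the coefficient $1$, so that a candidate has taps
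$$
{\bf f}_j={\bf h}_j+\sum_{k=1}^{\delta}g_k{\bf h}_{j-k},\qquad 0\le j\le L'.
$$
Let $\widetilde{\bf h}=[{\bf h}_1\T,\dots,{\bf h}_L\T]\T$. Define block matrices ${\bf A}$ and ${\bf B}$, with columns indexed by $1\le k\le\delta$, by
\begin{align*}
{\bf A}_{jk}&={\bf h}_{j-k} &&(1\le j\le L),\\
{\bf B}_{jk}&={\bf h}_{L+j-k} &&(1\le j\le\delta).
\end{align*}
The tap ${\bf f}_0$ does not depend on ${\bf g}$. Minimizing $\|{\bf f}\|_p^p=\sum_i|f_i|^p$ therefore amounts to minimizing
\begin{equation}
F_p({\bf g})=\|\widetilde{\bf h}+{\bf Ag}\|_p^p+\|{\bf Bg}\|_p^p,\qquad {\bf g}\in\mathbb R^\delta.
\tag{$P_p$}
\end{equation}
The zero-padded channel corresponds to ${\bf g}={\bf 0}$. The matrix ${\bf B}$ is injective, because it is block triangular with ${\bf h}_L$ on its diagonal.

\section{Identifiability Conditions}
\label{sec:cond}
\subsection{Exact condition for the $\ell_1$ norm}
As in \cite[App.~A]{kammoun}, the channel is \emph{identifiable} if ${\bf 0}$ is a global minimizer of $F_1$. Let ${\bf v}=\sign(\widetilde{\bf h})$, with $\sign(0)=0$.

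\begin{theorem}
\label{th:one}
The channel is identifiable if
\begin{equation}
|{\bf v}\T{\bf Ag}|\le\|{\bf Bg}\|_1\qquad\text{for all }{\bf g}\in\mathbb R^\delta.
\label{eq:cond}
\end{equation}
When $\widetilde{\bf h}$ has no zero entry, this condition is also necessary.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:one}.
\end{proof}

{\bf Remark.} The restriction $\delta<L$ of \cite{kammoun} is not needed. The absence of zero entries is implicit in that paper, which treats non-sparse channels, and it cannot be dropped. Indeed, take $\delta=1$ and taps $(2,2)\T$, $(1,0)\T$, $(1,1)\T$. Then $F_1(g)\ge F_1(0)+|g|$, although ${\bf v}\T{\bf A}=3>2=\|{\bf B}\|_1$. To obtain the exact condition when there are zero entries, delete them from $\widetilde{\bf h}$ and move the corresponding rows of ${\bf A}$ into ${\bf B}$. This changes neither $F_1$ nor the proof.

\subsection{Local identifiability for the $\ell_p$ quasi-norm}
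Theorem 2 of \cite{kammoun} shows that ${\bf 0}$ is a local minimizer of $F_p$ under a weighted version of \eqref{eq:cond}. No such hypothesis is required.

\begin{theorem}
\label{th:two}
For every $0<p<1$, the point ${\bf 0}$ is a strict local minimizer of $F_p$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:two}.
\end{proof}

\section{Probabilistic Analysis}
\label{sec:prob}
We now draw the channel at random.

{\bf Assumption.} The entries of ${\bf h}_0,\dots,{\bf h}_L$ are independent centered Gaussian variables of variance $1/(L+1)$.

This is the model used in \cite{kammoun}. Assumption A.4 there omits ${\bf h}_0$ from the list, but the variance computed for ${\bf v}\T{\bf A}$ includes it. Let $\mathcal P$ be the probability of \eqref{eq:cond}. By Theorem \ref{th:one}, it is also the probability of identifiability.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma$ for the lower incomplete gamma function. For $x\ge0$,
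$$
2\Phi(x)-1=\erf\frac{x}{\sqrt2}=\frac1{\sqrt\pi}\,\gamma\Big(\frac12,\frac{x^2}2\Big).
$$

\begin{theorem}
\label{th:three}
If $\delta=1$, then
\begin{equation}
\mathcal P\ge\erf\sqrt{\frac{M}{\pi(L+1)}}.
\label{eq:new}
\end{equation}
In particular, the bound of \cite{kammoun} holds:
\begin{equation}
\mathcal P\ge\max_{\epsilon\in[0,1]}\frac{1-e^{-M\epsilon^2/\pi}}{\sqrt\pi}\,
\gamma\Big(\frac12,\frac{M(1-\epsilon)^2}{\pi L}\Big).
\label{eq:old}
\end{equation}
\end{theorem}

\begin{proof}
Condition \eqref{eq:cond} is invariant under scaling of the channel, so we take the variance to be $1$. The absolute values $r_1,\dots,r_M$ of the entries of ${\bf h}_L$ are then independent, with density $2\varphi$ on $[0,\infty)$. Put $S=\sum_i r_i$ and $\mu=2\varphi(0)=\sqrt{2/\pi}$.

For $\delta=1$, condition \eqref{eq:cond} reads
$$
|w_1+\dots+w_L|\le S,\qquad w_l=\sign({\bf h}_l)\T{\bf h}_{l-1}.
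$$
The taps ${\bf h}_l,\dots,{\bf h}_L$ determine $w_{l+1},\dots,w_L$ and $S$, and conditionally on these taps $w_l$ has law $\mathcal N(0,M)$. Hence $w_1,\dots,w_L,S$ are independent, and
\begin{equation}
\mathcal P=2\,\mathbb E\,\Phi\big(S/\sqrt{LM}\big)-1.
\label{eq:exact}
\end{equation}

For $0\le t\le1$, set
$$
\sigma_t=\sqrt{M(L+1-t^2)},\qquad U_t=\frac{tS+(1-t)\mu M}{\sigma_t}.
$$
Then $U_1=S/\sqrt{LM}$, while $U_0=\mu\sqrt{M/(L+1)}$ is constant. So \eqref{eq:new} follows if $\mathbb E\,\Phi(U_t)$ is nondecreasing in $t$. Since $|dU_t/dt|$ is at most a constant times $1+S$, we may differentiate under the expectation:
\begin{equation}
\frac{d}{dt}\mathbb E\,\Phi(U_t)=\frac1{\sigma_t}\sum_{i=1}^M
\mathbb E\Big[\Big(r_i+\frac{tU_t}{\sigma_t}-\mu\Big)\varphi(U_t)\Big].
\label{eq:der}
\end{equation}
Fix all the $r_j$ except $r_i$. As $\partial U_t/\partial r_i=t/\sigma_t$, the integrand below is the derivative of $-2\varphi(r_i)\varphi(U_t)$ with respect to $r_i$. Thus
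$$
\int_0^\infty\Big(r_i+\frac{tU_t}{\sigma_t}\Big)\varphi(U_t)\,2\varphi(r_i)\,dr_i
=\mu\,\varphi\big(U_t|_{r_i=0}\big).
$$
The $i$th expectation in \eqref{eq:der} is therefore $\mu\,\mathbb E[\varphi(U_t|_{r_i=0})-\varphi(U_t)]$. It is nonnegative, because $0\le U_t|_{r_i=0}\le U_t$ and $\varphi$ decreases on $[0,\infty)$. This proves \eqref{eq:new}.

To deduce \eqref{eq:old}, let $X,Y$ be independent standard normal variables and let $a=\mu\sqrt M$. The right side of \eqref{eq:new} equals $\mathbb P(|X+\sqrt L\,Y|\le a)$, which is at least
$$
\mathbb P(|X|\le\epsilon a)\;\mathbb P\big(\sqrt L\,|Y|\le(1-\epsilon)a\big).
$$
The first factor is at least $\mathbb P(X^2+Y^2\le\epsilon^2a^2)=1-e^{-M\epsilon^2/\pi}$. The second equals $\pi^{-1/2}\gamma\big(\frac12,\frac{M(1-\epsilon)^2}{\pi L}\big)$.
\end{proof}

{\bf Interpretation.} The function $\Phi$ is concave on $[0,\infty)$ and $\mathbb ES=\mu M$. Jensen's inequality in \eqref{eq:exact} thus gives a matching upper bound:
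\begin{equation}
\erf\sqrt{\frac{M}{\pi(L+1)}}\le\mathcal P\le\erf\sqrt{\frac{M}{\pi L}}.
\label{eq:two}
\end{equation}
For $\delta=1$, it follows that $\mathcal P\to1$ exactly when $M/L\to\infty$, and $\mathcal P\to0$ exactly when $M/L\to0$. The adverse effect of a large order was suggested in \cite{kammoun}, but a lower bound alone could not establish it.

{\bf Remark.} Inequality \eqref{eq:new} says that replacing $S$ by an $\mathcal N(\mu M,M)$ variable can only decrease \eqref{eq:exact}. The corresponding comparison for decreasing exponentials is elementary. It underlies Maurer's inequality \cite{maurer}, which also gives the tail bound used in \cite{kammoun}. Pinelis \cite{pinelis} treats wider classes of test functions. Also, $(1-\mathcal P)/2$ is the solid angle of a cone over a cross-polytope, and exact expressions for such angles are studied in \cite{ks,ksch}. We are not aware of an earlier statement of \eqref{eq:new}.

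\section{Numerical Results}
\label{sec:num}
The table evaluates the bounds, rounded to two decimals. Most of the gap between \eqref{eq:old} and $\mathcal P$ is removed by \eqref{eq:new} in these cases.
\begin{center}
\begin{tabular}{cc|ccc}
$M$&$L$&bound \eqref{eq:old}&bound \eqref{eq:new}&upper bound \eqref{eq:two}\\\hline
4&3&0.11&0.58&0.64\\
16&3&0.47&0.89&0.93\\
16&15&0.23&0.58&0.59
\end{tabular}
\end{center}

\appendices
\section{Proof of Theorem \ref{th:one}}
\label{app:one}
Put ${\bf x}=\widetilde{\bf h}+{\bf Ag}$. Since ${\bf v}\T\widetilde{\bf h}=F_1({\bf 0})$,
$$
F_1({\bf g})-F_1({\bf 0})=\big[{\bf v}\T{\bf Ag}+\|{\bf Bg}\|_1\big]+\big[\|{\bf x}\|_1-{\bf v}\T{\bf x}\big].
$$
Condition \eqref{eq:cond} says that the first bracket is nonnegative at every $\pm{\bf g}$. The second bracket is always nonnegative, so \eqref{eq:cond} is sufficient. If $\widetilde{\bf h}$ has no zero entry, then $\sign({\bf x})={\bf v}$ for small ${\bf g}$, and the second bracket vanishes. Identifiability then makes the first bracket nonnegative for small ${\bf g}$, and by scaling for all ${\bf g}$. \hfill$\square$

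\section{Proof of Theorem \ref{th:two}}
\label{app:two}
Every real $u$ satisfies $|1+u|^p\ge1-|u|$. This is trivial for $|u|\ge1$, and otherwise $|1+u|^p\ge(1-|u|)^p\ge1-|u|$. By scaling,
$$
|a+b|^p\ge|a|^p-|a|^{p-1}|b|\qquad(a\ne0).
$$
Since ${\bf B}$ is injective, $\rho=\|{\bf Bg}\|_1$ is a norm of ${\bf g}$. Summing the last inequality over the nonzero entries of $\widetilde{\bf h}$ therefore gives $\|\widetilde{\bf h}+{\bf Ag}\|_p^p\ge F_p({\bf 0})-C\rho$, with $C$ independent of ${\bf g}$. Subadditivity of $s\mapsto s^p$ gives $\|{\bf Bg}\|_p^p\ge\rho^p$. Hence
$$
F_p({\bf g})-F_p({\bf 0})\ge\rho^p-C\rho,
$$
which is positive for all small $\rho>0$. \hfill$\square$

\end{document}
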